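# A Short Proof of the Likelihood Bound for FP-Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability flow ODE of a score-based generative model defines a density whose likelihood can be evaluated exactly. The main theorem of Lai et al. (2023) bounds the KL divergence from the data to this density in terms of the score matching loss, the residual of the *score Fokker-Planck equation* (score FPE), and an additive constant. Its proof derives an evolution equation for the difference of two scores and applies Grönwall's inequality. We show that, under the same hypotheses, the triangle inequality replaces this entire argument. The resulting bound is stronger: it has explicit constants and does not involve the residual. We also prove the underlying KL identity from first principles. Finally, we show that the additive constant cannot be deleted, and we give a separate estimate that does vanish with the worst-case residual and the terminal error.

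## 1. Introduction

Score-based generative models (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021b) turn noise into data by following a learned approximation of the score of a diffused data density. The score can drive either a reverse-time SDE or a deterministic probability flow ODE. For the SDE, a suitably weighted score matching loss controls the KL divergence from the data to the model (Song et al., 2021a). For the ODE there is an extra term, which involves the gap between the network and the score of the density that the network generates (Lu et al., 2022).

Lai et al. (2023, Theorem 4.2) control this extra term through the score FPE, a system of PDEs obeyed by the true score. They find a PDE for the gap in which the network's residual is a source term. They then expand its nonlinear part, bound the resulting six terms, apply Grönwall's inequality, and estimate the cross terms of the square. The KL identity of Lu et al. (2022) is quoted to finish the proof.

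**Our contributions.** We observe that the hypotheses of the theorem already bound *each* of the two scores by $L(1+\|x\|)$. Their difference is therefore at most $2L(1+\|x\|)$, and integrating the square of this bound gives the theorem (Theorem 3.2). The same step gives its companion, Theorem 4.3 of Lai et al. We add no hypothesis and leave three of the original ones unused. We quote no lemma from either paper, since the KL identity also has a short direct proof (Lemma 3.1).

The proof shows that the residual is not needed for the theorem as stated. Two supplements, which the main proof does not use, examine its role. We show that (a) the additive constant is necessary even when the residual is zero (Proposition 4.1); and (b) a bound of the original shape, with a constant that vanishes with the terminal error, holds for the worst-case residual (Proposition 4.2).

## 2. Background

Throughout, $x\in\mathbb R^D$, $t\in[0,T]$, and $\|\cdot\|$ is the Euclidean norm. Let $q_t$ be the marginal density of the forward SDE
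$$
dx(t)=f(x(t),t)\,dt+g(t)\,dw_t ,
$$
started from the data density $q_0$. Let $s:=\nabla\log q_t$ be its score and $s_\theta$ a score model. Define the true and learned velocities
$$
u:=f-\tfrac12g^2s,\qquad v:=f-\tfrac12g^2s_\theta .
$$
The learned probability flow ODE is $\dot x=v(x,t)$, run backward from a prior $\pi$ at time $T$. We abbreviate its density $p^{\rm ODE}_{t,\theta}$ to $p_t$ and set $s^{\rm ODE}_\theta:=\nabla\log p_t$. The Fokker-Planck equation for $q_t$ and the continuity equation for $p_t$, divided by the respective densities, read
$$
\partial_t\log q_t=-\operatorname{div}u-\langle u,s\rangle,\qquad
\partial_t\log p_t=-\operatorname{div}v-\langle v,s^{\rm ODE}_\theta\rangle. \tag{1}
$$

We use the three functionals of Lai et al. (2023):
$$
\begin{aligned}
\mathcal J_{\rm SM}&:=\frac12\int_0^Tg^2(t)\,\mathbb E_{q_t}\|s_\theta-s\|^2\,dt,\\
\mathcal J_{\rm Fisher}&:=\frac12\int_0^Tg^2(t)\,\mathbb E_{q_t}\|s_\theta-s^{\rm ODE}_\theta\|^2\,dt,\\
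\mathcal J_{\rm Diff}&:=\frac12\int_0^Tg^2(t)\,\mathbb E_{q_t}\langle s_\theta-s,\ s^{\rm ODE}_\theta-s_\theta\rangle\,dt .
\end{aligned}
$$
The score FPE residual is $\epsilon:=\partial_ts_\theta-\nabla\mathcal L[s_\theta]$, where
$$
\mathcal L[s_\theta]:=\tfrac12g^2\operatorname{div}s_\theta+\tfrac12g^2\|s_\theta\|^2-\langle f,s_\theta\rangle-\operatorname{div}f .
$$
The theorems of Lai et al. involve the nonnegative quantities
$$
M(\theta):=\sup_{t}\,\mathbb E_{x\sim q_t}\int_0^T\|\epsilon(x,\tau)\|^2d\tau,\qquad
m(\theta):=\sup_x\int_0^T|\mathcal L[s_\theta](x,\tau)|\,d\tau .
$$

Their hypotheses, with constants $L\ge1$ and $\delta_T$, are recalled in Assumption A.1. We put
$$
G:=\frac12\int_0^Tg^2(t)\,dt,\qquad \Lambda:=L(T+G),\qquad V:=4Le^{2\Lambda}.
$$
The symbol $\lesssim$ hides factors that do not depend on $\theta$.

## 3. Bounding $\mathcal D_{\rm KL}(q_0\,\|\,p^{\rm ODE}_{0,\theta})$

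In this section, we state the KL identity and then the main theorem. All proofs are in Appendix B.

The identity is due to Lu et al. (2022, Theorem 3.1). We obtain it by following $\log(q_t/p_t)$ along the true probability flow. The same flow propagates the second moment.

**Lemma 3.1.** *Under Assumption A.1, $\mathbb E_{q_t}(1+\|x\|)^2\le V$ for every $t$, and*
$$
\mathcal D_{\rm KL}(q_0\|p_0)=\mathcal D_{\rm KL}(q_T\|p_T)+\mathcal J_{\rm SM}+\mathcal J_{\rm Diff}. \tag{2}
$$

By the Cauchy-Schwarz inequality, it remains to bound $\mathcal J_{\rm Fisher}$. For this, the growth conditions of Assumption A.1 give
$$
\|s_\theta-s^{\rm ODE}_\theta\|\le\|s_\theta\|+\|s^{\rm ODE}_\theta\|\le2L(1+\|x\|). \tag{3}
$$
No further estimate is needed.

**Theorem 3.2.** *Whenever $\mathcal J_{\rm Diff}$ is defined,*
$$
\mathcal J_{\rm Diff}^2\le\mathcal J_{\rm SM}\cdot\mathcal J_{\rm Fisher}. \tag{4}
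$$
*Under Assumption A.1, we have $\mathcal J_{\rm Fisher}\le K:=4L^2GV$. Consequently, for every $R\in[0,\infty]$,*
$$
\mathcal J_{\rm Diff}^2\le\mathcal J_{\rm SM}\cdot(R+K) \tag{5}
$$
*and*
$$
\mathcal D_{\rm KL}(q_0\|p_0)\le\mathcal D_{\rm KL}(q_T\|p_T)+\mathcal J_{\rm SM}+\mathcal J_{\rm SM}^{1/2}(R+K)^{1/2}. \tag{6}
$$

With $R=M(\theta)+\sqrt{M(\theta)}$, Ineqs. (4)–(6) are the three assertions of Theorem 4.2 of Lai et al. (2023). Their constant $C_1$ becomes $K$, and their hidden factors become $1$. The constant $K$ depends only on $L$, $T$ and $g$, so it is independent of $\theta$, $\delta_T$ and $D$.

With $R=M(\theta)+m(\theta)$, Ineq. (5) is their Theorem 4.3, with $C_2=K$. That theorem also assumes Lipschitz Jacobians, which we do not need. We read it as including Assumption A.1, which its original proof uses. The choice $R=0$ is stronger than both theorems.

One might suspect that the shorter argument pays with a worse constant. With its constants written out, the pointwise estimate in Appendix G.2 of Lai et al. is
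$$
\|(s_\theta-s^{\rm ODE}_\theta)(x,t)\|\le e^{\Lambda}\Big[\|(s_\theta-s^{\rm ODE}_\theta)(x,T)\|+\int_0^T\|\epsilon(x,\tau)\|\,d\tau+2L\Lambda(1+\|x\|)\Big].
$$
If $\Lambda e^\Lambda\ge1$, the last term alone is at least the right-hand side of Ineq. (3). This always holds for the usual horizon $T=1$. In that case Ineq. (3) is the better bound at every point, however small the residual is.

## 4. Implications for the score FPE residual

Theorem 3.2 raises two questions: whether the additive constant can be deleted, and whether a small residual forces $\mathcal J_{\rm Fisher}$ to be small. We take them up in Sections 4.1 and 4.2.

### 4.1. Necessity of the additive constant

A model can solve the score FPE exactly and still disagree with the score of the prior. This suffices to make $\mathcal J_{\rm Diff}$ as large as Theorem 3.2 permits, up to a constant factor.

**Proposition 4.1.** *For every $T>0$, there are a one-dimensional forward SDE, a prior, and models $(s_\theta)_{0<\theta<1}$ satisfying Assumption A.1 with $L=2$ and $\delta_T=1$, such that $M(\theta)=0$ for all $\theta$ and, as $\theta\to0$,*
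$$
\mathcal J_{\rm SM}\to0,\qquad \mathcal J_{\rm Diff}^2/\mathcal J_{\rm SM}\to2\tanh(T/2)>0 .
$$

Thus the bound $\mathcal J_{\rm Diff}^2\lesssim\mathcal J_{\rm SM}\,(M+\sqrt M+C_1)$ is false for $C_1=0$. It also becomes false if $\mathcal J_{\rm SM}$ is replaced by a higher power.

### 4.2. A bound that vanishes with the residual

The example in Proposition 4.1 relies on the terminal error. For the worst-case residual
$$
M_\infty(\theta):=\sup_x\int_0^T\|\epsilon(x,\tau)\|^2d\tau\ \ge\ M(\theta),
$$
which Lai et al. also consider, the terminal error is the only obstruction.

**Proposition 4.2.** *Suppose that Assumption A.1 holds with the uniform version of condition (j), and that $\eta:=\delta_T+\sqrt{TM_\infty(\theta)}$ is finite. Then, for all $(x,t)$,*
$$
\|s_\theta-s^{\rm ODE}_\theta\|^2\le2e^{2\Lambda}\eta^2+16Le^\Lambda\eta\,(1+\|x\|). \tag{7}
$$
*In particular, with a hidden factor depending only on $L$, $T$ and $g$,*
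$$
\mathcal J_{\rm Fisher}\lesssim M_\infty(\theta)+\sqrt{M_\infty(\theta)}+\delta_T^2+\delta_T . \tag{8}
$$

The model $s_\theta$ need not be conservative. We do not claim Ineq. (8) with $M$ in place of $M_\infty$.

## 5. Related work and discussions

Lu et al. (2022) proved Eq. (2) and applied the Cauchy-Schwarz inequality to a closely related Fisher divergence. Albergo et al. (2023) give the corresponding identity for general transport equations. Our proof of Lemma 3.1 combines two standard tools: the instantaneous change of variables (Chen et al., 2018) and the integration by parts behind score matching (Hyvärinen, 2005). We claim no novelty for the identity or for Ineq. (4).

The closest argument to ours is that of Dax et al. (2023, Theorem 1). They bound the KL divergence of a flow matching model by a constant times the square root of its training error. They too combine a KL identity, the Cauchy-Schwarz inequality and an a priori bound on the scores, which they derive from bounds on the derivatives of the velocities. Our observation is that the hypotheses of Lai et al. supply such a bound outright. We have not seen this pointed out, and we know of no other proof of their theorem besides the original.

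Deveney et al. (2023) drew attention to the additive constant. They proved a bound without one for a different quantity, the Wasserstein distance between the ODE and SDE laws, working mainly with potential models on a bounded domain. Proposition 4.2 has a similar aim. Its proof adapts the potential that Lai et al. construct in their Proposition 4.4, and it ends with the interpolation argument of Landau (1913).

Empirically, Niemann et al. (2026) report that on MNIST simple penalties, including the squared norm of the score, give benefits comparable to the score FPE penalty. Our results concern upper bounds only. They neither explain nor contradict the experiments in that work or in Lai et al.

## 6. Conclusion

The likelihood bound for FP-Diffusion follows from the KL identity, the Cauchy-Schwarz inequality and the triangle inequality, with explicit constants. The residual can be omitted from the bound, whereas the additive constant cannot. A small worst-case residual, together with a small terminal error, does make the network close to the score of its own ODE density. It would be useful to know the best such estimate for the averaged residuals used in training.

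## References

Albergo, M. S., Boffi, N. M., and Vanden-Eijnden, E. Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797, 2023.

Chen, R. T. Q., Rubanova, Y., Bettencourt, J., and Duvenaud, D. Neural ordinary differential equations. *NeurIPS*, 2018.

Dax, M., Wildberger, J., Buchholz, S., Green, S. R., Macke, J. H., and Schölkopf, B. Flow matching for scalable simulation-based inference. *NeurIPS*, 2023. arXiv:2305.17161.

Deveney, T., Stanczuk, J., Kreusser, L. M., Budd, C., and Schönlieb, C.-B. Closing the ODE-SDE gap in score-based diffusion models through the Fokker-Planck equation. arXiv:2311.15996, 2023.

Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Hyvärinen, A. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6:695–709, 2005.

Lai, C.-H., Takida, Y., Murata, N., Uesaka, T., Mitsufuji, Y., and Ermon, S. FP-Diffusion: Improving score-based diffusion models by enforcing the underlying score Fokker-Planck equation. *ICML*, 2023. arXiv:2210.04296.

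Landau, E. Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proceedings of the London Mathematical Society* (2), 13:43–49, 1913.

Lu, C., Zheng, K., Bao, F., Chen, J., Li, C., and Zhu, J. Maximum likelihood training for score-based diffusion ODEs by high-order denoising score matching. *ICML*, 2022. arXiv:2206.08265.

Niemann, O., Martínez Muñoz, G., and Suárez Gonzalez, A. An analysis of regularization and Fokker-Planck residuals in diffusion models for image generation. arXiv:2604.15171, 2026.

Sohl-Dickstein, J., Weiss, E., Maheswaranathan, N., and Ganguli, S. Deep unsupervised learning using nonequilibrium thermodynamics. *ICML*, 2015.

Song, Y., Durkan, C., Murray, I., and Ermon, S. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021a.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021b.

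## A. Theoretical assumptions

As in Lai et al. (2023), all equations are understood in the classical sense. Precisely:

- $g$ is continuous and not identically zero.
- $q_t(x)$ and $p_t(x)$ are positive and $C^1$ on $\mathbb R^D\times[0,T]$.
- $f$, $s$, $s_\theta$ and their spatial Jacobians are continuous.
- Wherever $\epsilon$ is used, $\partial_ts_\theta$ and $\nabla\mathcal L[s_\theta]$ exist and are continuous.

We use the convention $0\cdot\infty=0$. The following is Assumption F.1 of Lai et al., regrouped but with its original labels.

**Assumption A.1.** There are constants $L\ge1$ and $\delta_T>0$, independent of $\theta$, such that the following hold for all $x,y,t$.

- **Moment, (a).** $\mathbb E_{q_0}\|x\|^2\le L$.
- **Growth, (b), (d), (f), (h).** $\|F(x,t)\|\le L(1+\|x\|)$ for $F=s_\theta,\ f,\ s^{\rm ODE}_\theta,\ s$, respectively.
- **Lipschitz continuity, (c), (e), (g), (i).** $\|F(x,t)-F(y,t)\|\le L\|x-y\|$ for the same four fields.
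- **Terminal error, (j).** The function $\|(s_\theta-s^{\rm ODE}_\theta)(\cdot,T)\|$ is at most $\delta_T$, either in $L^2(q_t)$ for every $t$, or uniformly on $\mathbb R^D$.
- **Tails, (k).** For each $t$ there is $k>0$ such that $q_t$ and $p_t$ are $O(e^{-\|x\|^k})$ at infinity.

Lemma 3.1 and Theorem 3.2 do not use (g), (j) or (k). Lai et al. also offer the stronger form $\sup_t\mathbb E_{q_t}\|x\|^2\le L$ of (a). Under that form one may take $V=4L$, so that $K=16L^3G$.

## B. Proofs and discussions

### B.1. Proof of Lemma 3.1

*Moment bound.* The field $u$ is $C^1$ in $x$ and satisfies $\|u\|\le L(1+\frac12g^2)(1+\|x\|)$. Hence $\dot X_t=u(X_t,t)$ defines a flow of $C^1$ diffeomorphisms of $\mathbb R^D$, and
$$
1+\|X_t\|\le e^\Lambda(1+\|X_0\|).
$$
By Eq. (1) and the chain rule,
$$
\frac d{dt}\log q_t(X_t)=-\operatorname{div}u,\qquad
\frac d{dt}\log p_t(X_t)=-\operatorname{div}v+\langle u-v,s^{\rm ODE}_\theta\rangle. \tag{9}
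$$
Liouville's formula gives $\frac d{dt}\log\det\nabla X_t=\operatorname{div}u$, so $q_t(X_t)\det\nabla X_t$ is constant in $t$. By change of variables, $X_0\sim q_0$ therefore implies $X_t\sim q_t$. It follows that
$$
\mathbb E_{q_t}(1+\|x\|)^2\le e^{2\Lambda}(1+\sqrt L)^2\le V .
$$

*KL identity.* Put $r:=s_\theta-s$, so that $u-v=\frac12g^2r$. Subtracting the two equations in (9) and integrating in time gives
$$
\log\frac{q_0}{p_0}(X_0)=\log\frac{q_T}{p_T}(X_T)+\frac12\int_0^Tg^2(t)\big[\operatorname{div}r+\langle r,s^{\rm ODE}_\theta\rangle\big](X_t,t)\,dt .
$$
The bracket is at most $2DL+2L^2(1+\|X_t\|)^2$ in absolute value, so Fubini's theorem applies to the last term. The two logarithms have expectations in $[0,\infty]$, namely the two KL divergences. Hence
$$
\mathcal D_{\rm KL}(q_0\|p_0)=\mathcal D_{\rm KL}(q_T\|p_T)+\frac12\int_0^Tg^2(t)\,\mathbb E_{q_t}\big[\operatorname{div}r+\langle r,s^{\rm ODE}_\theta\rangle\big]dt. \tag{10}
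$$

By the same bounds, both $q_tr$ and $\operatorname{div}(q_tr)=q_t(\operatorname{div}r+\langle r,s\rangle)$ are integrable. For $\chi\in C^1_c(\mathbb R^D)$ with $\chi(0)=1$, integration by parts gives
$$
\Big|\int\chi(x/n)\operatorname{div}(q_tr)\,dx\Big|\le\frac{\|\nabla\chi\|_\infty}{n}\,\mathbb E_{q_t}\|r\| .
$$
Letting $n\to\infty$ yields $\mathbb E_{q_t}\operatorname{div}r=-\mathbb E_{q_t}\langle r,s\rangle$. The expectation in Eq. (10) thus equals
$$
\mathbb E_{q_t}\langle r,s^{\rm ODE}_\theta-s\rangle=\mathbb E_{q_t}\|r\|^2+\mathbb E_{q_t}\langle r,s^{\rm ODE}_\theta-s_\theta\rangle ,
$$
which proves Eq. (2). ∎

### B.2. Proof of Theorem 3.2

Ineq. (4) is the Cauchy-Schwarz inequality for the measure $\frac12g^2(t)q_t(x)\,dx\,dt$. By Ineq. (3) and the moment bound,
$$
\mathcal J_{\rm Fisher}\le\frac12\int_0^Tg^2(t)\cdot4L^2\,\mathbb E_{q_t}(1+\|x\|)^2\,dt\le4L^2GV=K\le R+K .
$$
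This gives Ineq. (5). Substituting it into Eq. (2) gives Ineq. (6). ∎

### B.3. Proof of Proposition 4.1

Take $f=-x$, $g^2=2$ and $q_0=\mathcal N(0,1)$. Then $q_t=\mathcal N(0,1)$ and $s=-x$ for all $t$. Let $\pi=\mathcal N(1,1)$ and $s_\theta=-x+\theta e^{-t}$. We compute
$$
\mathcal L[s_\theta]=s_\theta(s_\theta+x)=\theta e^{-t}(\theta e^{-t}-x).
$$
Hence $\partial_x\mathcal L[s_\theta]=-\theta e^{-t}=\partial_ts_\theta$, so $\epsilon\equiv0$ and $M(\theta)=0$.

The velocity $v=-\theta e^{-t}$ generates translations, so $p_t=\mathcal N\big(1+\theta(e^{-t}-e^{-T}),\,1\big)$. Therefore
$$
s^{\rm ODE}_\theta-s_\theta=1-\theta e^{-T}\in(0,1).
$$
All four fields in Assumption A.1 have the form $-x+c(t)$ with $|c(t)|\le2$, and the densities are Gaussian. The assumption thus holds with $L=2$ and $\delta_T=1$. Finally,
$$
\mathcal J_{\rm SM}=\tfrac12\theta^2(1-e^{-2T}),\qquad
\mathcal J_{\rm Diff}=\theta(1-e^{-T})(1-\theta e^{-T}),
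$$
and both limits follow. ∎

### B.4. Proof of Proposition 4.2

Write $z:=s_\theta-s^{\rm ODE}_\theta$. We split $z$ into a small field and the gradient of a small function, and then interpolate. Define
$$
a(x,t):=z(x,T)-\int_t^T\epsilon(x,\tau)\,d\tau,\qquad
\phi(x,t):=\log\frac{p_T(x)}{p_t(x)}-\int_t^T\mathcal L[s_\theta](x,\tau)\,d\tau .
$$
By condition (j) and the Cauchy-Schwarz inequality, $\|a\|\le\eta$. Since $\nabla\mathcal L[s_\theta]=\partial_ts_\theta-\epsilon$, we have $\nabla\phi=z-a$.

The definition of $\mathcal L$ can be rewritten as $\mathcal L[s_\theta]=-\operatorname{div}v-\langle v,s_\theta\rangle$. Together with Eq. (1), this gives
$$
\partial_t\phi=\mathcal L[s_\theta]-\partial_t\log p_t=-\langle v,z\rangle .
$$
Hence $\phi$ solves the transport equation
$$
\partial_t\phi+\langle v,\nabla\phi\rangle=-\langle v,a\rangle,\qquad\phi(\cdot,T)=0. \tag{11}
$$

Let $\dot Y_\tau=v(Y_\tau,\tau)$ with $Y_t=x$, and put $\ell(\tau):=1+\|x\|+\int_t^\tau\|\dot Y_\sigma\|\,d\sigma$. Since $1+\|Y_\tau\|\le\ell(\tau)$, the growth conditions give $\ell'\le L(1+\frac12g^2)\ell$. The trajectory from $t$ to $T$ therefore has length at most $(e^\Lambda-1)(1+\|x\|)$. Integrating Eq. (11) along it yields
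$$
|\phi(x,t)|\le\eta\,(e^\Lambda-1)(1+\|x\|). \tag{12}
$$

Now fix $(x,t)$, and choose a unit vector $n$ with $\langle z(x,t),n\rangle=\|z(x,t)\|$. The field $z$ is $2L$-Lipschitz in $x$, so for every $h>0$,
$$
\phi(x+hn,t)-\phi(x,t)=\int_0^h\langle(z-a)(x+\rho n,t),n\rangle\,d\rho\ \ge\ h\|z(x,t)\|-Lh^2-h\eta .
$$
By Ineq. (12), the left-hand side is at most $\eta(e^\Lambda-1)(2+2\|x\|+h)$. Dividing by $h$, we obtain
$$
\|z(x,t)\|\le e^\Lambda\eta+Lh+\frac{2e^\Lambda\eta\,(1+\|x\|)}{h}.
$$
Minimizing over $h$ gives
$$
\|z(x,t)\|\le e^\Lambda\eta+\sqrt{8Le^\Lambda\eta\,(1+\|x\|)},
$$
and squaring gives Ineq. (7).

By Lemma 3.1, $\mathbb E_{q_t}(1+\|x\|)\le\sqrt V$. Integrating Ineq. (7) therefore yields
$$
\mathcal J_{\rm Fisher}\le G\big(2e^{2\Lambda}\eta^2+16Le^\Lambda\sqrt V\,\eta\big).
$$
Since $\eta^2\le2\delta_T^2+2TM_\infty(\theta)$, Ineq. (8) follows. ∎
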